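\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\pagestyle{plain}

\title{A Short Proof of Exact Recovery for Quantitative Group Testing with Sparse Graph Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the non-adaptive quantitative group testing scheme of Karimi, Kazemi, Heidarzadeh, Narayanan and Sprintson, which combines a random bi-regular graph of left degree $\ell$ with a $t$-error-correcting BCH code. We give a short, self-contained proof of their main theorem: if $K\to\infty$ and $K/N\to0$, then with high probability the scheme finds all $K$ defective items among $N$ items using at most $cK(t\log_2(\frac{\ell N}{cK}+1)+1)+1$ tests. The proof consists of one union bound and two applications of Markov's inequality. It needs no density evolution, no law of large numbers for the decoding process, and no separate count of small stopping sets. It applies to every constant $c$ above the density evolution value. We also show that the statement can fail at that value itself.
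\end{abstract}

\section{Introduction}
In Quantitative Group Testing (QGT), an unknown set of $K$ out of $N$ items is defective. A test is applied to a group of items and reports how many of them are defective. One wants to find the defective set with few tests.

A strategy is \emph{non-adaptive} if all groups are fixed before any result is seen. It achieves \emph{exact recovery} if it outputs precisely the defective set, and \emph{partial recovery} if it may miss a small fraction of that set. We are concerned with non-adaptive exact recovery, with an error probability that tends to zero.

\subsection{Related Work}
Sparse graph codes and peeling decoders were used for Boolean group testing in~\cite{LPR}, and with bi-regular graphs in~\cite{VJN}. Karimi \emph{et al.}~\cite{KKHNS} adapted this design to QGT by placing a BCH code at each right node, and derived the number of tests from density evolution. Irregular graphs were considered in~\cite{KKHNS2}. A different design, which needs fewer tests when $K$ is a power of $N$, was given in~\cite{HM}. Our subject is the original scheme and its guarantee~\cite[Theorem~1]{KKHNS}.

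\subsection{Connection with Cores of Random Hypergraphs}
Regard the right nodes as vertices and the defective items as hyperedges. The decoder then succeeds exactly when the $(t+1)$-core of this hypergraph is empty, a link that is familiar from product codes~\cite{JPN}. The core threshold of a random graph was determined by Pittel, Spencer and Wormald~\cite{PSW}. Simpler proofs and extensions were found by Molloy~\cite{Molloy}, Janson and Luczak~\cite{JL}, Kim~\cite{Kim} and Riordan~\cite{Riordan}, among others.

The works closest to ours are~\cite{JL} and~\cite{Kim}. From them we take the idea of generating the graph while peeling it, with independent labels deciding the random choices. Our labels are those of Kim's cut-off line algorithm, and their negative logarithms are the lifetimes of Janson and Luczak. Our variable $Z$ is the number of heavy balls in~\cite{JL}. To exclude parallel edges we use a switching argument in the manner of McKay~\cite{McKay}.

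\subsection{Main Contributions}
We show that the peeling process need not be tracked. The event that it stalls with $k$ items left is independent of the height of the cut-off line at that moment. It is therefore enough to know the \emph{mean} of this height, which is a telescoping product. The probability of stalling is then bounded by a tail probability of a sum of independent variables. One estimate of this tail serves for every $k$ from $1$ to $K$, and summing it gives exact recovery directly. The independence is a classical property of order statistics. To our knowledge, this use of it is new.

\section{Problem Setup and Notation}
The defective set is described by a fixed vector $\mathbf{x}\in\{0,1\}^N$ of weight $K$. The tests are the rows of a binary matrix $\mathbf{A}$, and the decoder receives the integer vector $\mathbf{y}=\mathbf{A}\mathbf{x}$. Probabilities refer to the random choice of $\mathbf{A}$. Limits are taken in the \emph{sub-linear regime} $K\to\infty$, $K/N\to0$, with no assumption on the rates.

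Fix integers $t\ge1$ and $\ell\ge2$ with $(t,\ell)\ne(1,2)$, and put
\[
a=1-\frac1\ell,\qquad \delta=at-\frac1\ell>0 .
\]
Let $\psi(\mu)$ be the probability that a Poisson variable of mean $\mu$ is at least $t$, and define
\begin{equation}\label{eq:threshold}
\lambda_T=\inf_{\mu>0}\frac{\mu}{\psi(\mu)^{\ell-1}},\qquad
c^*(t,\ell)=\frac{\ell}{\lambda_T}.
\end{equation}
Note that $\lambda_T\ge1$, because $\psi(\mu)\le\min(1,\mu)$. We will use the two bounds
\begin{equation}\label{eq:psi}
\psi(\mu)\le(\mu/\lambda_T)^{1/(\ell-1)},\qquad \psi(\mu)\le\mu^t .
\end{equation}
The first restates~\eqref{eq:threshold}. The second holds because $\mu^t$ is the $t$-th factorial moment of the Poisson variable. We will also use the following form of $1-e^{-y}\le y$:
\begin{equation}\label{eq:elem}
z^b-1\le b\,z^b\ln z\qquad(z>1,\ b\ge0).
\end{equation}

\section{The Algorithm}
We recall the scheme of~\cite{KKHNS}, with the rounding made explicit.

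\subsection{Binary $t$-error-correcting codes}
For $q\ge3$ and $t<2^{q-1}$, there is a binary BCH code of length $2^q-1$ and minimum distance at least $2t+1$ that has a binary parity-check matrix with $tq$ rows~\cite{LC}. Given a large integer $r$, take $q=\lceil\log_2(r+1)\rceil$, keep the first $r$ columns of this matrix, and put a row of ones on top. The result is the \emph{signature matrix} $\mathbf{U}$.

\subsection{Encoding algorithm}
Choose a number $M\ge\ell$ of right nodes. If $r=\ell N/M$ is not an integer, make it one by adding fewer than $M$ fictitious non-defective items. We will have $M=\mathcal{O}(K)$, so this multiplies $N$ by $1+o(1)$.

Let $G$ be uniformly distributed over the simple bipartite graphs that have the $N$ items as left nodes of degree $\ell$ and have $M$ right nodes of degree $r$. (One such graph is obtained by dealing the edges, item by item, to the right nodes in cyclic order.) Each right node assigns the $r$ columns of $\mathbf{U}$ to its $r$ neighbors and performs one test for each row. The number of tests is
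\begin{equation}\label{eq:tests}
M\bigl(t\lceil\log_2(r+1)\rceil+1\bigr).
\end{equation}

\subsection{Decoding algorithm}
The decoder looks for a right node whose first test result lies between $1$ and $t$. It identifies the defective items at this node by BCH decoding and subtracts their columns of $\mathbf{A}$ from $\mathbf{y}$. It repeats this step for as long as possible.

\begin{definition}[Stopping set]
A nonempty set $S$ of defective items is a stopping set if every right node has either no edges or more than $t$ edges to $S$.
\end{definition}

The next lemma describes when decoding succeeds. (All lemmas are proved in the appendix.)

\begin{lemma}\label{lem:decoder}
The decoder makes no false detections. It recovers every defective item if and only if there is no stopping set.
\end{lemma}

\section{Main Results}
Theorem~\ref{thm:main} is the recovery guarantee, together with a bound on the error probability. Theorem~\ref{thm:end} explains the strict inequality in its hypothesis and plays no part in its proof.

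\begin{theorem}\label{thm:main}
Let $c>c^*(t,\ell)$. Fix any $c'$ strictly between $c^*(t,\ell)$ and $c$, and let $M=\lceil c'K\rceil$. In the sub-linear regime, the scheme recovers all defective items with probability $1-\mathcal{O}(K^{-\delta})$, and for all large $K$ it uses at most
\begin{equation}\label{eq:m}
m=cK\left(t\log_2\left(\frac{\ell N}{cK}+1\right)+1\right)+1
\end{equation}
tests.
\end{theorem}

\begin{table}[h]
\centering
\caption{Numerical values at the left degrees $\ell^\star$ used in~\cite{KKHNS}.}
\label{tab:c}
\begin{tabular}{|c|c|c|c|c|}
\hline
$t$ & $\ell^\star$ & $\lambda_T$ & $c^*(t,\ell^\star)$ & $c(t)$ in~\cite{KKHNS}\\ \hline
1 & 3 & 2.4554 & 1.2218 & 1.222\\
2 & 2 & 3.3509 & 0.5969 & 0.597\\
3 & 2 & 5.1494 & 0.3884 & 0.388\\
4 & 2 & 6.7993 & 0.2941 & 0.294\\
5 & 2 & 8.3653 & 0.2391 & 0.239\\
6 & 2 & 9.8753 & 0.2025 & 0.202\\
7 & 2 & 11.3441 & 0.1763 & 0.176\\
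8 & 2 & 12.7811 & 0.1565 & 0.156\\ \hline
\end{tabular}
\end{table}

The statement of~\cite[Theorem~1]{KKHNS} is the bound~\eqref{eq:m} with a constant $c(t)$ that depends only on $t$ and is tabulated to three decimals. It follows from Theorem~\ref{thm:main} with, say, $c(t)=c^*(t,\ell^\star)+10^{-5}$, which is within $10^{-3}$ of each tabulated value (Table~\ref{tab:c}). The argument in~\cite{KKHNS} takes $c(t)$ to be exactly $c^*(t,\ell^\star)$. With that reading the statement is false, so the margin cannot simply be dropped.

\begin{theorem}\label{thm:end}
Let $t\ge2$, $\ell=2$ and $c=c^*(t,2)$. There is a sequence $N=N(K)$ in the sub-linear regime such that, for every choice of $M=M(K)$ that keeps the number of tests within~\eqref{eq:m}, the error probability stays bounded away from zero as $K\to\infty$.
\end{theorem}

\section{Proofs of Main Theorems}
\subsection{Proof of Theorem~\ref{thm:main}}
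Since $N/K\to\infty$, the quantity~\eqref{eq:tests} is $(c'+o(1))\,tK\log_2\frac NK$, while $m=(c+o(1))\,tK\log_2\frac NK$. This proves the bound on the number of tests. By Lemma~\ref{lem:decoder}, it remains to show that a stopping set exists with probability $\mathcal{O}(K^{-\delta})$.

Give each item $\ell$ half-edges and each right node $r$ \emph{sockets}. A \emph{configuration} is a bijection from the half-edges to the sockets. It defines a bipartite graph in which parallel edges are allowed and are counted with multiplicity. The following routine lemma lets us work with a uniformly random configuration.

\begin{lemma}\label{lem:switch}
The probability that $G$ has a stopping set is at most a constant times the same probability for a uniformly random configuration.
\end{lemma}

The defective items occupy a uniformly random family of $K$ disjoint $\ell$-sets of sockets, and this family determines whether there is a stopping set. We generate it as follows. All sockets start out \emph{free}, and a \emph{draw} removes a uniformly random free socket.
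\begin{enumerate}
\item Make $\ell(N-K)$ draws, for the non-defective items.
\item Perform rounds $k=K,K-1,\dots,1$. Round $k$ starts with $\ell k$ free sockets. Remove a free socket, the \emph{pivot}, from a right node with the smallest positive number of free sockets, breaking all ties by a fixed order. Then make $\ell-1$ draws. These $\ell$ sockets form one defective item.
\end{enumerate}
A given family is produced exactly when Step~1 leaves its union free and each round draws the $\ell-1$ partners of the pivot. This has the same probability for every family, so the distribution is the correct one.

Let $B_k$ be the event that, at the start of round $k$, every right node has either no free sockets or more than $t$. Suppose that $S$ is a stopping set, and let $k$ be the first round to form an item of $S$. At the start of that round all sockets of $S$ are free, and the pivot is one of them. So the node of the pivot has more than $t$ free sockets, and $B_k$ holds by the choice of the pivot. Hence
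\begin{equation}\label{eq:union}
\PP(\text{there is a stopping set})\le\sum_{k=1}^K\PP(B_k).
\end{equation}

We compare $B_k$ with an event about independent variables. For $0\le p\le1$, let $D_1,\dots,D_M$ be independent $\mathrm{Binomial}(r,p)$ variables, and let
\[
Z(p)=\sum_{i=1}^M D_i\,\mathbf{1}\{D_i>t\}.
\]
For a constant $z>1$ to be chosen below, put
\[
u_k=\frac{k+1}{K+1},\qquad p_k=z\,\frac{K+1}{N}\,u_k^{a}.
\]
Since $K/N\to0$, we may assume that $p_k\le1-1/z$ for all $k\le K$. The next lemma is the key step, and the one after it is a standard exponential moment estimate.

\begin{lemma}\label{lem:key}
For $1\le k\le K$,
\[
\PP(B_k)\le\frac{z}{z-1}\,\PP\bigl(Z(p_k)\ge\ell k\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:mgf}
Let $0<p\le1-1/z$ and $\mu=rp$. Then $\EE z^{Z(p)}\le z^b$, where
$b=Mz^2\mu\,e^{(z^2-1)\mu}\,\psi(z^2\mu)$.
\end{lemma}

Fix $\lambda$ with $\ell/c'<\lambda<\lambda_T$, so that $\ell(K+1)/M\le\lambda$ for large $K$. Choose $z>1$ so close to $1$ that
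\[
\theta\triangleq z^3e^{(z^3-z)\lambda}\,(z^3\lambda/\lambda_T)^{1/(\ell-1)}<1 .
\]
At $p=p_k$ we have $\mu=z\ell(K+1)u_k^a/M$. Thus $\mu\le z\lambda u_k^a\le z\lambda$ and $M\mu=z\ell(k+1)u_k^{-1/\ell}$. The exponent $b=b_k$ in Lemma~\ref{lem:mgf} therefore satisfies
\[
b_k\le z^3e^{(z^3-z)\lambda}\,\ell(k+1)\,u_k^{-1/\ell}\,\psi(z^3\lambda u_k^a).
\]
Since $a/(\ell-1)=1/\ell$ and $at-1/\ell=\delta$, the two bounds in~\eqref{eq:psi} give, respectively,
\begin{equation}\label{eq:bk}
b_k\le\theta\ell(k+1),\qquad b_k\le C(k+1)^{1+\delta}K^{-\delta},
\end{equation}
where $C$ does not depend on $k$, $K$ or $N$.

Now apply Markov's inequality to the nonnegative variable $z^{Z(p_k)}-1$. By Lemmas~\ref{lem:key} and~\ref{lem:mgf}, and then by~\eqref{eq:elem} and~\eqref{eq:bk},
\begin{align*}
\sum_{k=1}^K\PP(B_k)
&\le\frac{z}{z-1}\sum_{k=1}^K\frac{z^{b_k}-1}{z^{\ell k}-1}\\
&\le\frac{Cz\ln z}{z-1}\,K^{-\delta}\sum_{k=1}^\infty
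\frac{(k+1)^{1+\delta}z^{\theta\ell(k+1)}}{z^{\ell k}-1}.
\end{align*}
The series converges because $\theta<1$. In view of~\eqref{eq:union}, the theorem follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:end}}
We use the following case of~\cite[Theorem~1.3(ii)]{JL2}. Let $t\ge2$ and $\ell=2$. If $M\to\infty$ and $n=\lambda_TM/2+\mathcal{O}(1)$, then a uniformly random simple graph with $M$ vertices and $n$ edges has a nonempty subgraph of minimum degree greater than $t$ with probability tending to $1/2$.

The scheme uses at least $g(M)=M(t\log_2(2N/M+1)+1)$ tests. Since $g(M)-M$ is increasing and $m=g(cK)+1$, only values $M\le cK+1$ are allowed.

Fix $K$ and such an $M$, and let $N\to\infty$ through multiples of $M(M-1)$. The graph $G$ is obtained by giving each item an independent uniform pair of right nodes and conditioning on right-regularity. The conditioning event has probability at least $(N+1)^{-\binom M2}$, because it includes the likeliest vector of pair counts, in which all counts are equal. By Hoeffding's inequality, the relative frequency of each pair in $G$ thus tends to $1/\binom M2$ in probability. The items are exchangeable, so the pairs of the $K$ defective items converge in distribution to independent uniform pairs. Choose $N(K)\ge K^2$ to be a common multiple of all the relevant numbers $M(M-1)$, so large that the total variation distance is at most $1/K$ for each $M\le cK+1$.

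It remains to consider independent pairs. By passing to subsequences, we may assume that $M$ is bounded or tends to infinity. In the first case, for large $K$ some pair is used by more than $t$ defective items, and these form a stopping set. In the second case, consider the first $n=\lfloor\lambda_T(M-1)/2\rfloor\le K$ pairs. They are distinct with probability tending to $e^{-\lambda_T^2/4}$, and they then form a uniformly random simple graph. By the quoted result, they contain a stopping set with probability at least $\frac12e^{-\lambda_T^2/4}-o(1)$. Lemma~\ref{lem:decoder} finishes the proof.\hfill$\square$

\section{Evaluation of the Constant}
We check that~\eqref{eq:threshold} is the threshold used in~\cite{KKHNS}. With Poisson right degrees, the density evolution recursion of that paper is $\pi_1=1$, $\pi_{j+1}=\psi(\lambda\pi_j)^{\ell-1}$. Its threshold is the supremum of those $\lambda$ for which $\pi_j\to0$.

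If $\lambda<\lambda_T$, then $\pi_{j+1}\le(\lambda/\lambda_T)\pi_j$, so $\pi_j\to0$. If $\lambda>\lambda_T$, then $\mu/\lambda<\psi(\mu)^{\ell-1}\le1$ for some $\mu>0$, and induction gives $\pi_j\ge\mu/\lambda$ for all $j$. The two thresholds therefore agree.

Theorem~\ref{thm:main} holds for every $t$ and every admissible $\ell$, so it covers whichever left degree minimizes $c^*(t,\ell)$. The excluded pair is not a minimizer, since $c^*(1,2)=2>c^*(1,3)$.

\section{Comparison with Earlier Proofs}
The argument in~\cite{KKHNS} uses a Poisson limit for the right degrees, a tree approximation, and a fixed point analysis of the recursion above. It concerns the probability that a \emph{given} defective item is missed. Showing that this probability vanishes leaves up to $o(K)$ items unaccounted for, so exact recovery needs a further step.

The complete proofs of the core threshold that we know have two stages. The first shows that peeling removes all but a small part of the graph. It uses differential equations~\cite{PSW}, a branching process approximation~\cite{Molloy,Riordan}, uniform laws of large numbers for death processes~\cite[Lemmas~4.1--4.4]{JL}, or concentration of the cut-off line~\cite{Kim}. The second excludes a small core by counting dense subgraphs, following \L{}uczak~\cite{Luczak}; see~\cite[Lemmas~5.1 and~5.3]{JL}. Recent treatments keep this division~\cite{Walzer}, \cite[Appendix~D.2]{Wu}. To apply these proofs to QGT, one must also analyze the graph that remains when the non-defective items are deleted.

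Lemmas~\ref{lem:key} and~\ref{lem:mgf} replace all three steps. The deletion of non-defective items is just the first part of the telescoping product. The two stages shrink to the two inequalities in~\eqref{eq:psi}, which are inserted into the same formula. The earlier methods do give more information, such as the size of the core above the threshold, and we have not tried to optimize the exponent $\delta$.

\appendix[Proof of Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem:decoder}]
Suppose that all detections so far are correct. The current results at a right node are then the sum of the columns of $\mathbf{U}$ that belong to its unrecovered defective neighbors. The first entry counts these neighbors, and the other entries, taken modulo $2$, form their syndrome. If the count is at most $t$, the syndrome determines them, because the minimum distance exceeds $2t$. So the next detections are correct too.

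When the decoder halts, every count is $0$ or greater than $t$. Hence the unrecovered defective items, if there are any, form a stopping set. Conversely, no item of a stopping set can be recovered while the whole set is still unrecovered, so none ever is.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Call a configuration simple if it has no parallel edges. Every simple graph arises from $(\ell!)^N(r!)^M$ configurations, so $G$ is the graph of a uniformly random simple configuration. Reveal the sockets of the $\ell K$ defective half-edges one at a time. Suppose that $n>\ell(N-K)$ half-edges are unrevealed, that $h$ is the next one, and that $s$ is an unused socket. In an unrestricted configuration, $h$ receives $s$ with conditional probability $1/n$.

Let $\Omega$ be the set of simple configurations that agree with what has been revealed, and let $\Omega_s\subseteq\Omega$ consist of those in which $h$ receives $s$. In a member of $\Omega_s$, exchange the sockets of $h$ and an unrevealed half-edge $h'$. The result lies in $\Omega$ unless the node of $h'$ was adjacent to the item of $h$, or the item of $h'$ was adjacent to the node of $s$. Each exception excludes at most $\ell r$ choices of $h'$. The result determines $h'$, which now holds $s$, and hence it determines the original configuration. Therefore $|\Omega_s|(n-2\ell r)\le|\Omega|$.

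For large $K$, each conditional probability is thus at most $(1-\frac{2r}{N-K})^{-1}$ times its unrestricted value. The product of $\ell K$ such factors is bounded, because $r/(N-K)=\mathcal{O}(1/K)$. The lemma follows by summing over the placements of the defective half-edges that contain a stopping set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Give the sockets independent labels, uniform on $[0,1]$, and let every draw take the free socket with the largest label. The \emph{level} is the label of the most recently drawn socket, or $1$ before the first draw.

Recall the following facts about $n$ independent labels that are uniform on $[0,y]$. The position of the largest label is uniform. Its value is $yW$, where $W$ is independent of the position and has density $nw^{n-1}$ on $[0,1]$, so that $\EE W=n/(n+1)$. Given the position and the value, the other labels are independent and uniform on $[0,yW]$.

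A pivot is determined by the set of free sockets, so choosing it reveals nothing about their labels. By induction, given the identities and labels of the sockets drawn so far, the labels of the free sockets are independent and uniform below the level. Hence, given the past, each draw is uniform, as required, and it multiplies the level by a factor $W$ that is independent of the past and of the socket drawn. The law of $W$ depends only on the number $n$ of free sockets, which is not random. Consequently, \emph{the sequence of factors is independent of the sequence of sockets}. In particular, the level $L$ at the start of round $k$ is independent of $B_k$.

Before round $k$ there is one draw for each $n$ with $\ell k<n\le\ell N$, except for the values $n=\ell j$ with $k<j\le K$, at which a pivot is removed instead. The product of the means $n/(n+1)$ telescopes:
\begin{align*}
\EE L&=\frac{\ell k+1}{\ell N+1}\prod_{j=k+1}^K\frac{\ell j+1}{\ell j}\\
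&=\frac{\ell K+1}{\ell N+1}\prod_{j=k+1}^K\frac{\ell(j-1)+1}{\ell j}
\le\frac{K+1}{N}\,u_k^a=\frac{p_k}{z}.
\end{align*}
For the inequality, note that the $j$-th factor of the last product is $1-a/j\le e^{-a/j}$, and that $\sum_{j=k+1}^K1/j\ge\ln(1/u_k)$. Markov's inequality now gives $\PP(L\le p_k)\ge1-1/z$.

Let $D_i$ count all sockets of right node $i$, free or not, whose labels are at most $p_k$. These counts are independent $\mathrm{Binomial}(r,p_k)$ variables, so we may use them to define $Z(p_k)$. If $B_k$ holds and $L\le p_k$, then each of the $\ell k$ free sockets has label at most $p_k$ and lies at a node with $D_i>t$. Thus $Z(p_k)\ge\ell k$. By independence,
\begin{align*}
\Bigl(1-\frac1z\Bigr)\PP(B_k)&\le\PP(B_k\text{ and }L\le p_k)\\
&\le\PP\bigl(Z(p_k)\ge\ell k\bigr).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
Let $D$ be a $\mathrm{Binomial}(r,p)$ variable. Since $(1-p)^r\le e^{-\mu}$ and $(1-p)^{-1}\le z$, we have $\PP(D=d)\le e^{-\mu}(z\mu)^d/d!$ for every $d$. By~\eqref{eq:elem},
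\begin{align*}
\EE z^{D\mathbf{1}\{D>t\}}-1&=\sum_{d>t}(z^d-1)\,\PP(D=d)\\
&\le(\ln z)\,e^{-\mu}\sum_{d>t}\frac{(z^2\mu)^d}{(d-1)!}
=\frac{b\ln z}{M}.
\end{align*}
Hence $\EE z^{Z(p)}\le(1+\frac{b\ln z}{M})^M\le z^b$.
\end{proof}

\end{document}
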